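# Scheduling Makes Damped Belief Propagation Converge on Every Binary Pairwise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that loopy belief propagation (BP) can be made to converge on every binary pairwise model without altering its message update. It suffices to use a constant damping factor and to skip the updates that fail a local test. The result holds for all graphs, couplings, fields and initial messages, and for synchronous, sequential and residual orderings. For bounded degrees and potentials, the average residual falls below $\varepsilon$ within $O(\varepsilon^{-2})$ sweeps, whatever the size of the graph. Earlier guarantees for BP on general graphs require weak or ferromagnetic interactions. We also prove two negative results. Residual BP without the test can fail for every damping sequence on a model where synchronous BP converges geometrically. With higher-order factors, there is a model on which no schedule and no damping leads from uniform messages to a fixed point.

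## 1 Introduction and Problem Setting

This paper asks whether the choice of which messages to update can guarantee that BP converges. On graphs with cycles BP often oscillates, and the two usual remedies are to damp the updates and to reorder them. Elidan et al. (2006) posed the problem of scheduling messages so that a fixed point is reached more often. They proposed residual BP, which always updates the message that is furthest from its target. Their convergence analysis assumes that the synchronous update is a contraction, so it applies only where scheduling is not needed for convergence.

For Ising models with maximum degree $d$ and couplings bounded by $B$, the standard contraction condition is $(d-1)\tanh B<1$. Beyond it, the algorithms with general guarantees replace the BP update by a different optimization method. We keep the BP update and remove the restriction on the interactions.

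**Vetoing updates.** Each node computes one number from its own state and the states of its neighbors. Up to a correction, this number is the derivative of the Bethe free energy with respect to the node's field. The node vetoes incoming updates that would push its belief uphill, and all other updates are ordinary damped BP updates.

**Why some update survives.** BP is not a descent method, so such a rule might block every update. Our main observation is that, for binary pairwise models, the surviving updates always carry a fixed fraction of the total residual. The proof uses only that each single edge is contractive, which holds for every finite coupling.

Our **contributions** are the following.

- We prove that damped BP with the veto converges to a BP fixed point on every binary pairwise model with positive potentials. Every strict local minimum of the Bethe free energy is attracting.
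- We show that residual scheduling and damping alone do not suffice, even on a model that synchronous BP solves.
- We show that the result cannot be extended to general factor graphs by any scheduling rule.

Section 2 fixes notation. Section 3 defines the veto and states the convergence theorem, and Section 4 gives the negative results. Section 5 discusses earlier work. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Belief propagation

Let $(V,E)$ be a finite simple graph without isolated nodes, with neighborhoods $\partial i$ and degrees $d_i\le d$. Every binary pairwise model with positive potentials can be written as an Ising model
$$P(\sigma)\propto\exp\Big(\sum_{ik\in E}J_{ik}\sigma_i\sigma_k+\sum_{i\in V}\theta_i\sigma_i\Big),\qquad \sigma\in\{\pm1\}^V .$$
There are $L=2|E|$ messages, and the message from $k$ to $i$ is proportional to $e^{u_{k\to i}\sigma_i}$. The fields, belief means, belief variances and cavity fields are
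$$h_i=\theta_i+\sum_{k\in\partial i}u_{k\to i},\qquad m_i=\tanh h_i,\qquad v_i=1-m_i^2,\qquad a_{ik}=h_i-u_{k\to i}.$$
Put $f_{ik}(x)=\operatorname{artanh}(\tanh J_{ik}\tanh x)$. The *target* of the message $k\to i$ is $f_{ik}(a_{ki})$, and its *residual* is
$$r_{k\to i}=f_{ik}(a_{ki})-u_{k\to i}.$$
A BP update of a message $e$ with damping factor $\lambda\in(0,1]$ is
$$u_e\leftarrow u_e+\lambda r_e. \tag{1}$$
A fixed point is a vector $u$ with $r=0$. We write $\bar r=\|r\|_1/L$ for the average residual.

Let $B>0$ bound the absolute values of all couplings, external fields and initial messages. Since $|f_{ik}|\le|J_{ik}|$, the messages stay in the cube $Q=[-B,B]^L$, and $|r_e|\le2B$. The derivative $f_{ik}'$ has the sign of $J_{ik}$ and satisfies $|f_{ik}'|\le\tanh|J_{ik}|$.

### 2.2 The Bethe free energy

For an edge $ik$ let
$$\Lambda_{ik}(a,b)=\log\sum_{\sigma,\sigma'=\pm1}e^{J_{ik}\sigma\sigma'+a\sigma+b\sigma'} .$$
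This is the log-partition function of a minimal exponential family. It is strictly convex, and its gradient
$$\nabla\Lambda_{ik}(a,b)=\big(\tanh(a+f_{ik}(b)),\ \tanh(b+f_{ik}(a))\big)$$
is an analytic diffeomorphism from $\mathbb R^2$ onto $(-1,1)^2$. Let $\Lambda^*_{ik}$ be the convex conjugate of $\Lambda_{ik}$, and put $(a^*_{ik},a^*_{ki})=\nabla\Lambda_{ik}^*(m_i,m_k)$. These are the cavity fields that would make the edge belief agree with both node beliefs. Thus
$$a^*_{ik}+f_{ik}(a^*_{ki})=h_i,\qquad\text{whereas}\qquad a_{ik}+f_{ik}(a_{ki})=h_i+r_{k\to i}. \tag{2}$$

Following Welling and Teh (2001), we minimize out the edge beliefs and write the Bethe free energy as
$$F(m)=\sum_{ik\in E}\Lambda^*_{ik}(m_i,m_k)+\sum_{i\in V}\big((d_i-1)H(m_i)-\theta_im_i\big),$$
where $H(m_i)$ is the entropy of a spin with mean $m_i$. They show that the optimal edge belief, and hence $a^*$, is found by solving a quadratic equation.

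## 3 Belief Propagation with a Veto

### 3.1 The veto rule

We measure the inconsistency of an edge by the Fenchel gap
$$W_{ik}=\Lambda_{ik}(a_{ik},a_{ki})+\Lambda^*_{ik}(m_i,m_k)-a_{ik}m_i-a_{ki}m_k\ \ge0,$$
which vanishes exactly when $a=a^*$ on that edge. Our Lyapunov function is
$$\Phi(u)=F(m)+\kappa\sum_{ik\in E}W_{ik},\qquad \kappa=\tfrac12e^{-6B}.$$
It is real analytic on $\mathbb R^L$. Define
$$z_{k\to i}=\tanh(h_i+r_{k\to i})-\tanh h_i,\qquad g_i=\sum_{k\in\partial i}(a^*_{ik}-a_{ik}),$$
$$p_i=(1+\kappa)v_ig_i+\kappa\sum_{k\in\partial i}z_{k\to i}.$$
Note that $z_e$ has the sign of $r_e$.

**Lemma 3.1.** *We have $\partial F/\partial m_i=g_i$ and $\partial\Phi/\partial u_{k\to i}=p_i-\kappa z_{k\to i}$.* (Proof in appendix.)

We say that the message $k\to i$ is **vetoed** if
$$r_{k\to i}\,p_i>\tfrac{\kappa}{2}\,r_{k\to i}\,z_{k\to i}. \tag{3}$$
Node $i$ can evaluate (3) for all its incoming messages in $O(d_i)$ operations. It needs only its own field, the fields of its neighbors and the messages on its edges.

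No message in the set
$$A(u)=\{k\to i:\ r_{k\to i}\,p_i\le0\}$$
is vetoed. The next lemma shows that this set always carries a fixed share of the residual.

**Lemma 3.2.** *For every $u\in Q$,*
$$\|r\|_1\le4e^{4B}\sum_{e\in A(u)}|r_e| .$$
*Moreover, $\|\nabla\Phi\|_2\le C\|r\|_1$, where $C$ depends only on $d$ and $B$.* (Proof in appendix.)

### 3.2 Convergence

We consider two kinds of schedule.

**Sweeps.** In each sweep the messages are partitioned into batches, which are processed in turn. The messages of a batch that are not vetoed at that moment are updated simultaneously by (1), and the others are skipped. The partition and its order are arbitrary and may change between sweeps. This covers synchronous, round-robin and randomly permuted updates. Here $u^t$ denotes the state after $t$ sweeps.

**Residual order.** Each step applies (1) to a message with the largest $|r_e|$ among those that are not vetoed. Here $u^t$ denotes the state after $t$ steps.

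**Theorem 3.3.** *For all $d$ and $B$ there are $\lambda_0\in(0,1]$ and $C<\infty$ with the following property. Take any Ising model with degrees at most $d$ and $|J_{ik}|,|\theta_i|\le B$, any $u^0\in Q$, and any $\lambda\in(0,\lambda_0]$. Under either kind of schedule, $\Phi$ never increases and the messages converge to a BP fixed point. Furthermore,*
$$\sum_{t\ge0}\bar r(u^t)^2\le\begin{cases}C/\lambda&\text{for sweeps},\\ CL/\lambda&\text{for the residual order}.\end{cases}$$
(Proof in appendix.)

Every model and every initialization is covered by taking $d$ and $B$ large enough. For fixed $d$, $B$ and $\lambda$, a state with $\bar r\le\varepsilon$ is reached within $O(\varepsilon^{-2})$ sweeps or $O(|E|\varepsilon^{-2})$ residual steps.

Heskes (2002) showed that stable fixed points of BP are local minima of the Bethe free energy, and observed that the converse can fail even with damping. With the veto, the converse holds for strict minima.

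**Corollary 3.4.** *In the setting of Theorem 3.3, every strict local minimizer of $F$ is the vector of belief means of a fixed point $u^\circ$. For every neighborhood $U$ of $u^\circ$, all runs that start sufficiently near $u^\circ$ stay in $U$ and converge to $u^\circ$.* (Proof in appendix.)

### 3.3 Illustrative example

Suppose that the current messages make every belief uniform, so that $h=0$. Then $a^*=0$ and $g_i=-\theta_i$, which gives
$$p_i=-(1+\kappa)\theta_i+\kappa\sum_k\tanh r_{k\to i}.$$
If $|\theta_i|\ge2\kappa d$, node $i$ vetoes exactly the updates that would move its belief against its external field. If this holds at every node, Lemma 3.2 says that a fixed fraction of the residual agrees with the external fields, however frustrated the couplings are.

## 4 Limits of Scheduling

### 4.1 Residual scheduling without the veto

Ordinary residual BP updates a message with the largest $|r_e|$ among all messages.

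**Proposition 4.1.** *There are an Ising model and a constant $c>0$ such that:*

*(a) undamped synchronous BP converges geometrically to a unique fixed point from every initialization;*

*(b) ordinary residual BP started from $u=0$ has $\|r\|_\infty\ge c$ at all times, for every tie-breaking rule and every sequence of damping factors.* (Proof in appendix.)

The model consists of triangles sharing one node. Ferromagnetic triangles provide positive feedback. An equal amount of negative feedback is divided among many more, much weaker, frustrated triangles. Synchronous BP sees the two effects cancel. Residual BP postpones the weak messages, so the negative feedback always arrives late.

### 4.2 Higher-order factors

On a general factor graph we store the messages from factors to variables, and compute each target from the current stored messages by the sum-product rule. For pairwise factors this is the algorithm of Section 2.1.

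**Proposition 4.2.** *There is a factor graph with binary variables and positive factors on which the following holds. Start from uniform messages and apply BP updates in any order, in any batches, and with any damping factors, which may differ between messages. Then at all times the mean of some message differs from the mean of its target by more than $1/100$.* (Proof in appendix.)

## 5 Related Works

**Convergence of belief propagation.** BP converges on graphs with a single cycle (Weiss, 2000) and under uniqueness or contraction conditions (Tatikonda and Jordan, 2002; Ihler et al., 2005; Mooij and Kappen, 2007). Koehler (2019) goes beyond uniqueness for ferromagnetic models with fields of one sign and a particular initialization. Damping alone is not a general remedy (Heskes, 2002). Recently, Watanabe (2026) gave a Gaussian model on which BP is linearly unstable for every damping factor.

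**Message scheduling.** The closest work is that of Elidan et al. (2006). Sutton and McCallum (2007) made residual scheduling cheaper, and Knoll et al. (2015) proposed heuristics against its oscillations. We know of no earlier schedule with a convergence guarantee for all binary pairwise models.

**Minimizing the Bethe free energy.** BP fixed points correspond to stationary points of the Bethe free energy (Yedidia et al., 2005). This has led to convergent methods with different updates, including the double loop of Yuille (2002) and, for binary pairwise models, the methods of Welling and Teh (2001) and Shin (2014). Our function $F$ is that of Welling and Teh. Adding a multiple of an inner optimality gap to an outer objective is a known device in the analysis of gradient descent–ascent (Yang et al., 2020). The step from descent to convergence of the iterates is due to Absil et al. (2005). The new ingredient is Lemma 3.2, which shows that the BP updates themselves always contain a descent direction.

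## 6 Conclusion

On binary pairwise models, a constant damping factor and a local rule for skipping updates are enough to make BP converge. Ranking messages by their residuals is not enough, and on general factor graphs no rule is. Our damping factor comes from worst-case bounds and may be very small, and the limit need not minimize the Bethe free energy globally. It remains open whether damping can be dropped, and what happens for pairwise models over larger alphabets.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16(2).
- Elidan, G., McGraw, I., and Koller, D. (2006). Residual belief propagation: informed scheduling for asynchronous message passing. *UAI*. arXiv:1206.6837.
- Heskes, T. (2002). Stable fixed points of loopy belief propagation are minima of the Bethe free energy. *NIPS*.
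- Ihler, A., Fisher, J., and Willsky, A. (2005). Loopy belief propagation: convergence and effects of message errors. *JMLR* 6.
- Knoll, C., Rath, M., Tschiatschek, S., and Pernkopf, F. (2015). Message scheduling methods for belief propagation. *ECML PKDD*.
- Koehler, F. (2019). Fast convergence of belief propagation to global optima: beyond correlation decay. *NeurIPS*. arXiv:1905.09992.
- Mooij, J. and Kappen, H. (2007). Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inf. Theory* 53(12).
- Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- Shin, J. (2014). The complexity of approximating a Bethe equilibrium. *IEEE Trans. Inf. Theory* 60(7).
- Sutton, C. and McCallum, A. (2007). Improved dynamic schedules for belief propagation. *UAI*.
- Tatikonda, S. and Jordan, M. (2002). Loopy belief propagation and Gibbs measures. *UAI*.
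- Watanabe, Y. (2026). Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381.
- Weiss, Y. (2000). Correctness of local probability propagation in graphical models with loops. *Neural Computation* 12(1).
- Welling, M. and Teh, Y. W. (2001). Belief optimization for binary networks: a stable alternative to loopy belief propagation. *UAI*.
- Yang, J., Kiyavash, N., and He, N. (2020). Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*.
- Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inf. Theory* 51(7).
- Yuille, A. (2002). CCCP algorithms to minimize the Bethe and Kikuchi free energies. *Neural Computation* 14(7).

## Appendix A: Proofs of the Results in the Main Text

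We use two published facts about a real analytic function $\Phi$ on $\mathbb R^L$. Both are stated in Absil et al. (2005).

**Łojasiewicz inequality.** Near any point $u^\circ$ we have $|\Phi(u)-\Phi(u^\circ)|^\gamma\le K\|\nabla\Phi(u)\|_2$ for some $K<\infty$ and $\gamma\in(0,1)$.

**Convergence of descent sequences.** Let $(u^t)$ be bounded. Suppose that, for some $c>0$ and all $t$,
$$\Phi(u^t)-\Phi(u^{t+1})\ge c\,\|\nabla\Phi(u^t)\|_2\,\|u^{t+1}-u^t\|_2,$$
and that $\Phi(u^{t+1})=\Phi(u^t)$ implies $u^{t+1}=u^t$. Then $(u^t)$ converges.

### Proof of Lemma 3.1

We have $H'(m_i)=-h_i$ and $\sum_ka_{ik}=(d_i-1)h_i+\theta_i$. Hence
$$\frac{\partial F}{\partial m_i}=\sum_ka^*_{ik}-(d_i-1)h_i-\theta_i=g_i .$$
Regard $W_{il}$ as a function of four independent arguments $a_{il},a_{li},m_i,m_l$. Then $\partial W_{il}/\partial m_i=a^*_{il}-a_{il}$, and (2) gives $\partial W_{il}/\partial a_{il}=z_{l\to i}$.

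Increasing $u_{k\to i}$ increases $m_i$ at rate $v_i$, and increases $a_{il}$ at rate $1$ for each $l\in\partial i\setminus\{k\}$. It changes no other mean or cavity field. Therefore
$$\frac{\partial\Phi}{\partial u_{k\to i}}=(1+\kappa)v_ig_i+\kappa\sum_{l\ne k}z_{l\to i}=p_i-\kappa z_{k\to i}.\qquad\square$$

### Proof of Lemma 3.2

Let $\tau=\tanh B$, so that $1-\tau\ge e^{-2B}$, and put $\delta_{ik}=a^*_{ik}-a_{ik}$. Subtract the two identities in (2) and apply the mean value theorem. For each edge this gives
$$\delta_{ik}+t_{ki}\delta_{ki}=-r_{k\to i},\qquad \delta_{ki}+t_{ik}\delta_{ik}=-r_{i\to k},$$
where $t_{ik}$ and $t_{ki}$ are values of $f'_{ik}$. In particular $|t_{ik}|,|t_{ki}|\le\tau$ and $t_{ik}t_{ki}\ge0$. Solving,
$$\delta_{ik}=-\frac{r_{k\to i}-t_{ki}\,r_{i\to k}}{1-t_{ik}t_{ki}}. \tag{4}$$

Choose $s_i\in\{\pm1\}$ with $s_ip_i=|p_i|$. Multiply (4) by $-s_i$, sum over ordered pairs of neighbors, and collect the coefficient of each residual:
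$$-\sum_is_ig_i=\sum_{k\to i}w_{k\to i}\,s_ir_{k\to i},\qquad w_{k\to i}=\frac{1-s_is_kt_{ik}}{1-t_{ik}t_{ki}} .$$
Each weight lies in $[1-\tau,\,1/(1-\tau)]\subseteq[e^{-2B},e^{2B}]$.

The mean value theorem also gives $z_{k\to i}=r_{k\to i}\operatorname{sech}^2(h_i+\xi)$ with $|\xi|\le2B$. Thus $z_{k\to i}=\omega_{k\to i}v_ir_{k\to i}$ with $0<\omega_{k\to i}\le e^{4B}$. It follows that
$$0\ \ge\ -\sum_i\frac{s_ip_i}{v_i}=\sum_{k\to i}c_{k\to i}\,s_ir_{k\to i},\qquad c_e=(1+\kappa)w_e-\kappa\omega_e. \tag{5}$$
By the choice of $\kappa$, we have $\frac12e^{-2B}\le c_e\le\frac32e^{2B}$.

Outside $A=A(u)$ we have $s_ir_{k\to i}=|r_{k\to i}|$. Inside $A$ we have $s_ir_{k\to i}\ge-|r_{k\to i}|$. So (5) yields
$$\sum_{e\notin A}c_e|r_e|\le\sum_{e\in A}c_e|r_e|,\qquad\text{and hence}\qquad\sum_{e\notin A}|r_e|\le3e^{4B}\sum_{e\in A}|r_e|.$$
This proves the first claim.

For the second claim, (4) gives $\sum_i|g_i|\le\|r\|_1/(1-\tau)$. Since also $|z_e|\le|r_e|$, the bound follows from Lemma 3.1. $\square$

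### Proof of Theorem 3.3

Below, $C$ denotes a constant that depends only on $d$ and $B$ and may change between lines.

*Step 1: uniform bounds.* The function $\Phi$ is a sum of one term for each node and each edge. Every term depends on at most $2d$ messages, and every message occurs in at most $d+1$ terms. Each term is jointly smooth in its messages, coupling and external fields, all of which range over $[-B,B]$. By compactness, on $Q$ we have
$$|\Phi|\le CL\qquad\text{and}\qquad\|\nabla^2\Phi\|_{\mathrm{op}}\le M,$$
where $M\ge1$ depends only on $d$ and $B$.

For $e=(k\to i)$, let $N(e)$ be the set of messages into $i$ or into a neighbor of $i$. Both $r_e$ and $p_i$ depend only on the messages in $N(e)$, and are $C$-Lipschitz on $Q$ for the same reason. Each message belongs to at most $d(d+1)$ of the sets $N(e)$.

Finally, $|h_i|\le(d+1)B$ on $Q$. Therefore $r_ez_e\ge\mu r_e^2$ with $\mu=\operatorname{sech}^2((d+3)B)$. We set $\lambda_0=\kappa\mu/(2M)$.

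*Step 2: descent.* If $e$ is not vetoed, then Lemma 3.1 and (3) give
$$r_e\,\frac{\partial\Phi}{\partial u_e}\le-\frac\kappa2r_ez_e\le-\frac{\kappa\mu}2r_e^2 .$$
Suppose that any set of such messages is updated simultaneously, with displacement $\Delta$. Then
$$\Phi(u+\Delta)-\Phi(u)\le-\frac{\kappa\mu}{2\lambda}\|\Delta\|_2^2+\frac M2\|\Delta\|_2^2\le-\frac{\kappa\mu}{4\lambda}\|\Delta\|_2^2 .$$
The batches of one sweep are disjoint. So under either schedule, with $\Delta^t=u^{t+1}-u^t$,
$$\Phi(u^t)-\Phi(u^{t+1})\ge\frac{\kappa\mu}{4\lambda}\|\Delta^t\|_2^2,\qquad\text{and thus}\qquad\sum_t\|\Delta^t\|_2^2\le C\lambda L. \tag{6}$$

*Step 3: the movement bounds the residual.* Under the residual order, the chosen message has a residual at least as large in absolute value as any in $A(u^t)$. Lemma 3.2 gives
$$\bar r(u^t)\le\frac C\lambda\|\Delta^t\|_2. \tag{7}$$

For sweeps, fix $e=(k\to i)\in A(u^t)$, and let $\tilde u$ be the state just before its batch is processed. Put $D_e=\sum_{e'\in N(e)}|\Delta^t_{e'}|$. Every coordinate of $\tilde u$ agrees with $u^t$ or with $u^{t+1}$, so
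$$|r_e(\tilde u)-r_e(u^t)|+|p_i(\tilde u)-p_i(u^t)|\le CD_e .$$
There are three cases.

- If $e$ is not vetoed at $\tilde u$, then $\lambda|r_e(\tilde u)|=|\Delta^t_e|\le D_e$.
- If $r_e(\tilde u)\,r_e(u^t)\le0$, then $|r_e(u^t)|\le CD_e$.
- Otherwise $e$ is vetoed and the two residuals have a common sign $s$. Then $sp_i(\tilde u)>\frac{\kappa\mu}2|r_e(\tilde u)|$, while $sp_i(u^t)\le0$. Hence $|r_e(\tilde u)|\le CD_e$.

In all cases $|r_e(u^t)|\le CD_e/\lambda$. Summing over $A(u^t)$ and using Lemma 3.2, we get $\|r(u^t)\|_1\le C\|\Delta^t\|_1/\lambda$. By the Cauchy–Schwarz inequality,
$$\bar r(u^t)\le\frac{C}{\lambda\sqrt L}\|\Delta^t\|_2. \tag{8}$$
Combining (6) with (7) or (8) proves the two bounds in the theorem.

*Step 4: convergence.* By Lemma 3.2 and (7) or (8), we have $\|\nabla\Phi(u^t)\|_2\le K\|\Delta^t\|_2$ for some $K$ independent of $t$. Together with (6), this verifies the hypotheses for convergence of descent sequences. So $u^t$ converges. The states inside a sweep have the same limit, because each of their coordinates agrees with $u^t$ or $u^{t+1}$. Since $\bar r(u^t)\to0$, the limit is a fixed point. $\square$

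### Proof of Corollary 3.4

Let $m^\circ$ be a strict local minimizer of $F$. Set $h^\circ_i=\operatorname{artanh}m^\circ_i$ and $u^\circ_{k\to i}=h_i^\circ-a^*_{ik}(m^\circ)$. The equation $\nabla F(m^\circ)=0$ says that $\theta_i+\sum_ku^\circ_{k\to i}=h^\circ_i$. So $u^\circ$ has means $m^\circ$ and cavity fields $a^*$. By (2) it is a fixed point, and it lies in the interior of $Q$.

Near $u^\circ$ we have $\Phi(u)\ge F(m(u))\ge F(m^\circ)=\Phi(u^\circ)$. Equality forces $m(u)=m^\circ$ and $a=a^*$, that is, $u=u^\circ$. Thus $u^\circ$ is a strict local minimizer of $\Phi$. By the Łojasiewicz inequality it is an isolated critical point. Fixed points are critical points by Lemma 3.2, so it is also an isolated fixed point.

Take a closed ball $K\subseteq U\cap Q$ of radius $2\varrho$ about $u^\circ$ in which $u^\circ$ is the only fixed point and the only minimizer of $\Phi$. For small $\eta>0$, the set
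$$S=\{u\in K:\Phi(u)<\Phi(u^\circ)+\eta\}$$
lies within distance $\varrho$ of $u^\circ$, and $\|r\|_2\le\varrho$ on $S$. An update from $S$ therefore stays in $K$. It does not increase $\Phi$, so it stays in $S$. By Theorem 3.3, a run started in $S$ converges to a fixed point in $K$, which must be $u^\circ$. $\square$

### Proof of Proposition 4.1

*The model.* Take $n+N$ triangles that share one node, the hub, and are otherwise disjoint. The hub has external field $\theta=0.1$, and all other external fields vanish. The edges of the $n$ *strong* triangles have $\tanh J=\alpha$, and those of the $N$ *weak* triangles have $\tanh J=-\eta$, where
$$2n\alpha^3=2N\eta^3=10 .$$
We first take $n$ large, and then $N\ge n$ large depending on $n$. The symbol $o(1)$ denotes quantities that this makes arbitrarily small, uniformly in time.

Write $f_\rho(x)=\operatorname{artanh}(\rho\tanh x)$. Its $j$-fold iterate is $f_{\rho^j}$. Each triangle carries two *chains* of three messages, which run from the hub back to the hub in opposite directions. Call the last message $x_e$ of chain $e$ its *output*, and let $\bar e$ be the reversed chain. The hub has field $h=\theta+\sum_ex_e$.

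In a chain with parameter $\rho\in\{\alpha,-\eta\}$, the first message has target $f_\rho(h-x_{\bar e})$. The target of each later message is $f_\rho$ of its predecessor.

*(a)* Three synchronous steps map the outputs to $x'_e=f_{c_e}(h-x_{\bar e})$, where $c_e\in\{\alpha^3,-\eta^3\}$. These coefficients satisfy $\sum_ec_e=0$ and $\sum_e|c_e|=20$.

The image of this map lies in the box $|x_e|\le\operatorname{artanh}|c_e|$. On that box,
$$f'_{c_e}(h-x_{\bar e})=c_e\big(\operatorname{sech}^2h+O(\alpha^3)\big),\qquad |f'_{c_e}|\le|c_e|.$$
The Jacobian therefore sends a vector $\xi$ to a vector $\xi'$ with
$$\Big|\sum_e\xi'_e\Big|\le O(\alpha^3)\Big|\sum_e\xi_e\Big|+20\|\xi\|_\infty,\qquad\|\xi'\|_\infty\le\alpha^3\Big(\Big|\sum_e\xi_e\Big|+\|\xi\|_\infty\Big).$$
For large $n$, the map is thus a $\frac12$-contraction of the box in the norm $|\sum_e\xi_e|+80\|\xi\|_\infty$. The other messages are Lipschitz functions of earlier outputs. This proves (a).

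*(b)* Starting from zero, the $j$th message of a chain stays bounded in absolute value by $\operatorname{artanh}|\rho|^j$, and so does its target. Hence weak outputs have residuals at most $q=3\eta^3$ in absolute value. Call a time *quiet* if $\|r\|_\infty\le q$. Weak outputs can be updated only at quiet times. Let $\vartheta$ be $\theta$ plus the sum of the weak outputs.

At a quiet time, the $j$th message of chain $e$ is within $3q$ of $f_{\rho^j}(h-x_{\bar e})$. The strong outputs therefore sum to $10\tanh h+O(\alpha^3+nq)$. With $\chi(x)=10\tanh x-x$, this gives
$$\vartheta=-\chi(h)+o(1). \tag{9}$$
The function $\chi$ is odd, and it is strictly increasing on $[-1.7,1.7]$ because $\cosh^2 1.7<10$.

Write the weak outputs as $x_e=-\eta^3y_e$, so that $|y_e|\le1+o(1)$. Since $f_{-\eta}$ is $\eta$-Lipschitz, their residuals at a quiet time are
$$\eta^3\big(y_e-\tanh h+o(1)\big).$$
By (9), the average of $y_e-\tanh h$ over the weak chains is $(\theta-h)/10+o(1)$.

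If $h\ge1.5$, some weak output therefore has residual at most $-0.13\eta^3$. Also, no weak output has residual above $0.1\eta^3$, because $1-\tanh1.5<0.095$. The case $h\le-1.5$ is symmetric. We have shown:

> (∗) At a quiet time with $|h|\ge1.5$, we have $\|r\|_\infty\ge0.13\eta^3$. The next update cannot increase $\vartheta$ if $h>0$, and cannot decrease it if $h<0$.

It remains to prove that $|h|\ge1.5$ at every quiet time. Call a quiet time $t$ *high* if there is a quiet time $s\le t$ such that $h(s)\ge1.7$ and $h\ge1.5$ at all quiet times in $[s,t]$. Define *low* by reversing the signs. We show by induction that every quiet time is high or low.

Up to the first quiet time, $\vartheta=\theta$ and all strong messages are nonnegative. At that time $h>0$, and $\chi(h)<0$ by (9). So $h>1.7$, and the time is high.

Now let $t$ be high, with $s$ as in the definition, and let $t'$ be the next quiet time. It suffices to exclude $-1.7<h(t')<1.5$. Suppose that this holds. By (∗), $\vartheta$ is nonincreasing on $[s,t']$. By (9) at time $t'$, it is at least $-\chi(1.5)-o(1)$ throughout this interval. Hence, on $[s,t']$,
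$$\vartheta+(2n-1)f_{\alpha^3}(1.6)\ \ge\ 1.6+\chi(1.6)-\chi(1.5)-o(1)\ \ge\ 1.6. \tag{10}$$

Consider the property that, for $j=1,2,3$, the $j$th message of every strong chain is at least $f_{\alpha^j}(1.6)$. It holds at time $s$, since $h-x_{\bar e}\ge1.65$ and $q$ is small depending on $n$. While it holds, (10) gives $h-x_{\bar e}\ge1.6$ for every strong chain. All strong targets then satisfy the same lower bounds, so damped updates preserve the property.

The property therefore holds at time $t'$, and (10) gives $h(t')\ge1.6$. This is a contradiction. The low case is symmetric.

Thus (∗) applies at every quiet time, and at all other times $\|r\|_\infty>q$. We may take $c=0.13\eta^3$. $\square$

### Proof of Proposition 4.2

*A planar map.* Let $D$ be the odd function that equals $0$ on $[0,0.5]$, equals $1$ on $[0.6,\infty)$, and is linear in between. Put
$$R(w)=\big(w_1-3D(w_2),\ w_2+3D(w_1)\big).$$
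This map is $31$-Lipschitz in the maximum norm. We claim that
$$\|w\|_\infty\ge0.2\ \Longrightarrow\ sw_j\ge0.2\ \text{ and }\ sR_j(w)\ge0.2\ \text{ for some }j\in\{1,2\},\ s\in\{\pm1\}. \tag{11}$$
If $\|w\|_\infty\le0.5$, then $R(w)=w$ and the claim is clear. Otherwise one of the following cases applies, and in each of them $sR_j(w)\ge sw_j>0.5$.

| Case | $(j,s)$ |
|---|---|
| $w_1>0.5,\ w_2\le0.5$ | $(1,+)$ |
| $w_2>0.5,\ w_1\ge-0.5$ | $(2,+)$ |
| $w_1<-0.5,\ w_2\ge-0.5$ | $(1,-)$ |
| $w_2<-0.5,\ w_1\le0.5$ | $(2,-)$ |

Let $y^\circ=(0.2,0)$. Define $G(y)$ by clipping each coordinate of $10R(y-y^\circ)$ to $[-0.9,0.9]$.

*The model.* Take two groups of $N$ spins. For each spin $a$ in group $j$ include the positive factor
$$\psi_a(\sigma)=1+\sigma_aG_j(S^a),$$
where $S^a\in\mathbb R^2$ consists of the two group sums, with $\sigma_a$ omitted, divided by $N$.

Summing $\psi_a$ over $\sigma_a$ gives a constant. As in a Bayesian network without evidence (Pearl, 1988), the messages from $\psi_a$ to spins other than $a$ stay uniform. Indeed, while all such messages are uniform, the message from spin $a$ to $\psi_a$ is uniform, and so their targets are uniform too.

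Let $x_a$ be the mean of the message from $\psi_a$ to spin $a$, and let $\bar x\in\mathbb R^2$ contain the two group averages of these means. The target of $x_a$ is $\mathbb E\,G_j(S^a)$, where the spins $\sigma_b$ are independent with means $x_b$.

The coordinates of $S^a$ have variance at most $1/N$, and their means are within $1/N$ of $\bar x$. Since $G$ is Lipschitz, for large $N$ every target in group $j$ is within $0.001$ of $G_j(\bar x)$, in every state. A damped update moves $x_a$ to a point between its old value and its target. In particular, $|x_a|\le0.9$ at all times.

*An invariant.* Let $X$ contain the group averages of the $x_a$ after clipping them to $[-0.899,0.899]$. Then $\|X-\bar x\|_\infty\le0.001$. We claim that $\|X-y^\circ\|_\infty\ge0.2$ at all times.

This holds initially, when $X=0$. Suppose that it holds before a batch, and take $j$ and $s$ from (11) with $w=X-y^\circ$. Then $sR_j(\bar x-y^\circ)\ge0.2-0.031$, so
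$$G_j(\bar x)=0.9s. \tag{12}$$
Every target in group $j$, multiplied by $s$, is therefore at least $0.899$. So the batch cannot decrease $sX_j$, and the invariant is preserved.

*No approximate fixed point is reached.* Suppose that at some time every $x_a$ is within $0.01$ of its target. Then $\|\bar x-G(\bar x)\|_\infty\le0.011$. Put $w=\bar x-y^\circ$. Whenever $G_j(\bar x)=0.9s$, it follows that $sw_j\ge0.6$. By (12), this happens for some $j$ and $s$.

The definition of $G$ now gives the implications
$$w_1\ge0.6\ \Rightarrow\ w_2\ge0.6\ \Rightarrow\ w_1\le-0.6\ \Rightarrow\ w_2\le-0.6\ \Rightarrow\ w_1\ge0.6 .$$
One of these four conditions holds, so all of them do, which is impossible. $\square$
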